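# Log-Term DNF with Two Negations per Term Is Hard to Learn with Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakai and Maruoka showed that monotone DNF with $O(\log n)$ terms is learnable in polynomial time, with one-sided error, under the uniform distribution. We ask how many negated literals per term make this impossible for statistical query algorithms, of which theirs is one. Two suffice: $k$-term formulas then have statistical query complexity $n^{\Omega(\log k)}$, for $k\le 2^{\sqrt n}$. One suffices if each variable is 1 with a fixed rational probability $p\in(1/2,1)$. Both bounds come from formulas on $r$ variables that are correlation immune of order $\Omega(r)$. With one negation per term under the uniform distribution, a fixed-parameter statistical learner exists if and only if a weak form of Poonen's conjecture on union-closed families holds.

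## 1 Introduction

Negations make no difference to the learnability of DNF in Valiant's distribution-free model [15, 8]. Under the uniform distribution they matter a great deal. There, $k$-term DNF is learnable in time $n^{O(\log(k/\epsilon))}$ [16], and parities show that statistical query algorithms need $n^{\Omega(\log k)}$ [3, 7]. Such algorithms can therefore handle only a bounded number of terms in polynomial time. For monotone formulas, Sakai and Maruoka [13] handled $O(\log n)$ terms, using only statistics of positive examples. Servedio [14] later reached $2^{O(\sqrt{\log n})}$ terms with labelled examples and constant two-sided error. Foroughmand-Araabi and Goliaei [6] recently proved a superpolynomial statistical query bound for monotone formulas with $n^{o(1)}$ terms.

Between monotone and general DNF lie the formulas with at most $j$ negated literals in each term. For $j=1$ these are the negations of Horn formulas, which are learnable with membership and equivalence queries [1]. (Bounding the total number of negations, as in [2], is a different restriction.) For fixed $j$, parities give only polynomial lower bounds, because a parity of $m$ variables needs a term with at least $m-1$ negations. We know of no earlier superpolynomial statistical query bound for fixed $j$ and $O(\log n)$ terms.

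We show that for $j=2$ the full $n^{\Omega(\log k)}$ bound already holds in the model of [13]. It also holds for $j=1$ under every fixed rational bias towards 1, however small. We then reduce the case $j=1$ under the uniform distribution to a question about union-closed families. If Poonen's strengthening [11] of Frankl's conjecture is true, then two is exactly the number of negations at which the uniform case stops being fixed-parameter tractable for statistical algorithms.

The main step is to construct formulas whose value is exactly independent of every set of up to $\Omega(r)$ of their $r$ variables. No nonconstant monotone function has this property, although approximate versions appear in [5, 6]. We first solve the problem approximately and then remove the error with pieces reserved in advance. This follows the absorption method [12], and the lattice questions that arise resemble those in [9].

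Section 2 fixes the model. Section 3 states the results and outlines the construction, and Section 4 contains the proofs.

## 2 Preliminaries

Fix $p\in[1/2,1)$ and put $q=1-p$. Let $\mu$ be the product distribution in which each variable is 1 with probability $p$. It is known to the learner. Let $D_f^+$ and $D_f^-$ denote $\mu$ conditioned on $f=1$ and on $f=0$. We write $\mathrm{DNF}_j$ for the DNF formulas with at most $j$ negated literals in each term. The *level* $|x|$ of a point $x$ is its number of ones.

**Definition 1** An algorithm *learns* a class if, for each $f$ in the class, with probability at least $1-\delta$ it outputs a function $g$ with $g\subseteq f$ and $D_f^+(g=0)<\epsilon$.

This is the criterion of [13], except that $g$ need not belong to the class. Our lower bounds apply to a weaker goal. Say that $g$ *separates* a nonconstant $f$ if
$$D_f^+(g=1)-D_f^-(g=1)\ge 1/2 .$$
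A hypothesis as in Definition 1 with $\epsilon\le1/2$ separates $f$. So does one with error at most $1/4$ under both $D_f^+$ and $D_f^-$.

**Definition 2** A *statistical algorithm* accesses $f$ only through queries. A query names a function $\phi:\{0,1\}^n\to[-1,1]$ and one of $D_f^+,D_f^-$. The answer is any number within $\tau$ of the expectation of $\phi$ under that distribution. The algorithm may be adaptive and randomized. If it makes at most $N\ge1$ queries with tolerance $\tau\le1/5$, its *cost* is $N/\tau^2$.

The algorithm of [13] uses its examples only to estimate conditional frequencies. It is thus a statistical algorithm of cost polynomial in $n$, $2^k$ and $1/\epsilon$.

Put $\chi_S(x)=\prod_{i\in S}(x_i-p)$. We call $f$ *$d$-immune* (correlation immune of order $d$) if $E_\mu[f\chi_S]=0$ whenever $1\le|S|\le d$. We will use the following standard argument, which goes back to [3].

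**Lemma 2.1** Let $f_0$ be a nonconstant $d$-immune function of $r$ variables. For an injection $\pi:[r]\to[n]$ put $f_\pi(x)=f_0(x_{\pi(1)},\dots,x_{\pi(r)})$. A statistical algorithm that separates each $f_\pi$ with probability at least $1/2$ has cost at least $q^r(n/r)^{d+1}/6$.

*Proof:* The functions $\psi_S=\chi_S/(pq)^{|S|/2}$ are orthonormal under $\mu$. Either of $D^\pm_{f_0}$ has density $1+\sum_{|S|>d}c_S\psi_S$ with respect to $\mu$. Here $\sum c_S^2\le q^{-r}$, since the conditioning event has probability at least $q^r$. For a fixed $\phi$ and a uniformly random $\pi$, the Cauchy–Schwarz inequality gives
$$E_\pi\big(E_{D^\pm_{f_\pi}}\phi-E_\mu\phi\big)^2\le q^{-r}\sum_{|T|>d}\hat\phi(T)^2\Pr[T\subseteq\pi([r])]\le q^{-r}(r/n)^{d+1}.$$

Fix the coins of the algorithm and answer each query $\phi$ by $E_\mu\phi$, stopping after $N$ queries. The queries and the output $g$ do not depend on $\pi$. Count $g$ as two more queries, one for each distribution. Except with probability $(N+2)\tau^{-2}q^{-r}(r/n)^{d+1}$ over $\pi$, all $N+2$ answers are within $\tau$ of the truth. In that case the run is legal, and $g$ does not separate $f_\pi$ because $2\tau<1/2$. Averaging over the coins shows that this probability bound must be at least $1/2$. □

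## 3 Results

Call $(j,p)$ a *hard pair* if either $j=2$ and $p=1/2$, or $j=1$ and $p$ is a rational number in $(1/2,1)$. Constants may depend on $p$.

**Theorem 3.1** Let $(j,p)$ be a hard pair, and let $k\le2^{\sqrt n}$ be sufficiently large. Every statistical algorithm that separates each nonconstant $k$-term $\mathrm{DNF}_j$ with probability at least $1/2$ has cost $n^{\Omega(\log k)}$. This holds even for targets that depend on at most $\log_2k$ variables.

**Corollary 3.2** Let $(j,p)$ be a hard pair, and let $k=k(n)$ tend to infinity, however slowly. No statistical algorithm of polynomial cost learns $k$-term $\mathrm{DNF}_j$ with $\epsilon=\delta=1/2$.

The theorem rests on the following example.

**Theorem 3.3** For each hard pair $(j,p)$ there is $\gamma>0$ such that, for all large $r$, some nonconstant $\mathrm{DNF}_j$ on $r$ variables, with at most $2^r$ terms, is $\lfloor\gamma r\rfloor$-immune.

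We make three comments on the scope of these results.

1. The hard targets all have the same acceptance probability, so the bound also covers ordinary statistical queries on labelled examples. For $p=1/2$, a hypothesis with error $\epsilon=1/(4k)$ under $\mu$ separates them. At this accuracy the exponent $\Theta(\log k)$ is optimal. Indeed, following [16], one can learn any $k$-term DNF at cost $n^{O(\log k)}$ by keeping each term $t$ of length at most $\log_2(2k/\epsilon)$ for which $\mu(t\wedge\bar f)$ is small enough.
2. The hard targets equal 1 almost everywhere. We therefore claim nothing about constant two-sided error measured under $\mu$.
3. Theorem 3.3 needs some arithmetic condition on $p$. For a nonconstant $f$, the acceptance probability is a nonconstant integer polynomial in $p$, and 1-immunity makes its derivative vanish.

For $j=1$ and $p=1/2$, consider the following statement.

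> $U(d)$: Let $\mathcal A$ be a nonempty union-closed family of subsets of a finite set $X$. Suppose that any $d$ or fewer elements of $X$ lie in a uniformly random member of $\mathcal A$ independently, each with probability $1/2$. Then $\mathcal A$ is the power set of $X$.

Poonen [11] (see also [4]) conjectured the following: if a union-closed family separates every two elements and is not a power set, then some element lies in strictly more than half of its members. This implies $U(2)$. As far as we know the conjecture is open, and we do not prove $U(d)$ for any $d$.

**Theorem 3.4** Let $p=1/2$.

(a) If $U(d)$ holds for some $d\ge2$, then a statistical algorithm using only positive examples learns $k$-term $\mathrm{DNF}_1$ in time $n^{d+O(1)}2^{2^{O(k)}}\mathrm{poly}(1/\epsilon,\ln(1/\delta))$. Its hypothesis is an unrestricted DNF.

(b) If $U(d)$ fails for every $d$, then no statistical algorithm learns this class with $\epsilon=\delta=1/2$ at cost $h(k)n^{O(1)}$, for any function $h$.

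We now describe the idea behind Theorem 3.3. We build the set $F$ of negative examples as a disjoint union of subcubes. For a subcube $C$, let $\mathrm{Zero}(C)$ and $\mathrm{One}(C)$ be the sets of coordinates that it fixes to 0 and to 1. A random subcube with about $w$ zeros and $pw/q$ ones is unbiased on average. Its measure is about $e^{-Hw/q}$, where $H=p\ln(1/p)+q\ln(1/q)$.

To describe the complement of $F$ with $j$ negations per term, it suffices to add to $F$ every point that vanishes on the zero sets of $j+1$ of the subcubes. These points bias $F$ towards 0. When the zero sets are nearly disjoint, their measure is about $q^{(j+1)w}$. So the subcubes are heavy enough to cancel the bias if
$$(j+1)\,q\ln(1/q)>H. \tag{1}$$

For $p=1/2$ we are comparing $2^{-2w}$ with $2^{-(j+1)w}$. Thus (1) holds for $j=2$, while $j=1$ gives a tie. For $j=1$, (1) says that $p\ln p-q\ln q>0$. This function is strictly concave on $[1/2,1]$ and vanishes at both ends. Hence every hard pair satisfies (1).

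Figure 1 shows how the cancellation is made exact. The vector $\Phi(F)$ lists the correlations of $F$ of orders 1 to $d$.

```
procedure BUILD
step 1: draw a pool of random subcubes and marked or unmarked points;
        let F consist of the low levels, the marked points, and all
        points vanishing on the zero sets of j+1 pool members;
step 2: for each size of subcube, from largest to smallest,
        add pool subcubes of that size that shorten Φ(F);
step 3: write -Φ(F) as a short signed sum of vectors Φ(y) of points y,
        and produce each summand by changing some marks;
return the indicator of the complement of F
```

Figure 1: Procedure BUILD

## 4 Correctness

We prove two lemmas. Lemma 4.1 gives Theorems 3.1 and 3.3, and Lemma 4.7 gives Theorem 3.4.

**Lemma 4.1** Let $(j,p)$ be a hard pair. Let $r\to\infty$ along any sequence, with $1\le d=o(r)$. For all large $r$ in the sequence there is a nonconstant $d$-immune $\mathrm{DNF}_j$ on $r$ variables with at most $2^r$ terms.

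We first specify the objects in Figure 1. Let $K=\sum_{i=1}^d\binom ri=e^{o(r)}$, and let $\chi(x)\in\mathbb R^K$ have the entries $\chi_S(x)$, $1\le|S|\le d$. For $G\subseteq\{0,1\}^r$ put
$$\Phi(G)=\sum_{x\in G}\mu(x)\chi(x).$$
Then $\Phi(\{0,1\}^r)=0$, and our goal is $\Phi(F)=0$. In the Euclidean norm, $\|\Phi(G)\|\le\sqrt K\mu(G)$. For a subcube $C$ write $\chi(C)=\Phi(C)/\mu(C)$.

Let $\beta\in(0,q/2)$ be a small constant, to be fixed in Fact 4.3. Put
$$w=\lceil\beta r\rceil,\qquad L=\lceil e^{\beta^2r/4}\rceil,\qquad s=rK,\qquad\lambda=(pq\beta/2)^d,\qquad\theta=\frac{\lambda}{6K},$$
$$\Delta=\sqrt{r\ln(8/\theta)},\qquad\Gamma=(p/q)^\Delta,\qquad m_0=\lceil(w+\Delta)/q\rceil .$$
Thus $\Delta=o(r)$, and $s$, $1/\theta$ and $\Gamma$ are $e^{o(r)}$, whereas $L$ is exponential in $r$. Call the levels $w,\dots,r-w$, and the points on them, *middle*.

The *pool* has two kinds of members, all drawn independently.

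- For each *scale* $m=m_0,\dots,r$, draw $L$ subcubes. Each fixes a uniformly random set of $m$ coordinates to values drawn from $\mu$. Discard those whose number of zeros differs from $qm$ by more than $\Delta$. The rest satisfy
$$e^{-Hm}/\Gamma\le\mu(C)\le\Gamma e^{-Hm}. \tag{2}$$
- For each middle level, draw $L$ *batches*. A batch consists of $s$ independent uniform points of that level, each *marked* with probability $1/2$. Each point is a pool member, regarded as a subcube.

The pool has at most $Le^{o(r)}$ members. Each fixes at least $w$ zeros and at least $w$ ones.

Let $B=\{x:|x|<w\}$. Let $W$ be the set of points that vanish on $\mathrm{Zero}(C)$ for at least $j+1$ pool members $C$. Call $F$ *admissible* if it is the union of $B$, $W$ and some pool members. Step 1 produces the admissible set $F_0$ consisting of $B$, $W$ and the marked points.

The proof of Lemma 4.1 uses five facts.

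**Fact 4.2** The complement of an admissible set $F$ is computed by a nonconstant $\mathrm{DNF}_j$ with at most $2^r$ terms.

*Proof:* Let $x\notin F$. Since $x\notin W$, it vanishes on $\mathrm{Zero}(C)$ for at most $j$ of the members $C$ used in $F$. For each of these, $x\notin C$, so we can choose $i\in\mathrm{One}(C)$ with $x_i=0$. Let $J$ be the set of chosen coordinates. Consider the term requiring $y_i=1$ wherever $x_i=1$, and $y_i=0$ for $i\in J$. It accepts $x$ and has at most $j$ negated literals.

Suppose that it accepts some $y\in F$. Then $y\ge x$. Since $B\cup W$ is closed downwards and misses $x$, the point $y$ lies in a member $C$ used in $F$. Then $x$ vanishes on $\mathrm{Zero}(C)$, so $J$ meets $\mathrm{One}(C)$. This contradicts $y\in C$.

The disjunction of these terms is the required formula. It is nonconstant because $0^r\in F$ and $1^r\notin F$. □

**Fact 4.3** If $\beta$ is small enough, the following hold with probability $1-o(1)$.

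(a) The pool members are pairwise disjoint and are disjoint from $B\cup W$.

(b) $\mu(F_0)\le e^{-Hm_0}$.

*Proof:* Condition on the numbers of zeros and ones fixed by each member. The members remain independent, and each is uniform given its numbers.

(a) For two different members, $\mathrm{One}(C)$ misses $\mathrm{Zero}(C')$ with probability at most $(1-w/r)^w\le e^{-\beta^2r}$. There are at most $e^{\beta^2r/2+o(r)}$ ordered pairs, so with probability $1-o(1)$ this never happens. Then no point of $C$ vanishes on the zero set of another member. Hence $C$ misses the other members and $W$. It misses $B$ because it fixes at least $w$ ones.

(b) The points vanishing on $j+1$ given zero sets have measure $q^z$, where $z$ is the size of their union. Shrink each zero set to a random $w$-subset, which can only increase this measure, and expose these subsets in turn. Suppose the earlier ones have union $V$, so that $|V|\le jw$, and the next one $Z$ meets $V$ in $Y$ coordinates. Then
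$$E\,q^{-Y}=\sum_{S\subseteq V}(p/q)^{|S|}\Pr[S\subseteq Z]\le\Big(1+\frac{pw}{qr}\Big)^{jw}=e^{O(\beta^2r)}.$$
Summing over all choices of $j+1$ members gives
$$E\,\mu(W)\le\exp\big(-(j+1)\beta r\ln(1/q)+O(\beta^2r)\big),$$
where the implied constant does not depend on $\beta$. On the other hand, $e^{-Hm_0}=\exp(-\beta rH/q+o(r))$. By (1), the first quantity is exponentially smaller than the second when $\beta$ is small.

The same is true of $\mu(B)\le e^{-2(p-\beta)^2r}$, and of the measure of the marked points, which is at most $Le^{o(r)}p^r$. Markov's inequality now gives (b). □

**Fact 4.4** With probability $1-o(1)$, for every scale $m$ and every unit vector $u\in\mathbb R^K$, at least $\theta L/2$ pool subcubes of scale $m$ satisfy $\langle u,\chi(C)\rangle\le-\theta$.

*Proof:* Consider the $L$ subcubes of scale $m$ before any are discarded. The entry $\chi_S(C)$ is $\prod_{i\in S}(x_i-p)$ if $C$ fixes all of $S$, and is 0 otherwise. So the entries have mean zero and are uncorrelated, and
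$$E\,\chi_S(C)^2\ge\big(pq(m-d)/r\big)^{|S|}\ge\lambda .$$

By Hoeffding's inequality, a subcube is discarded with probability at most $\theta/4$. By the same inequality and a union bound, the following hold at every scale with probability $1-o(1)$. At most $\theta L/2$ subcubes are discarded. The sample means of all $\chi_S(C)$ and all $\chi_S(C)\chi_{S'}(C)$ are within $L^{-1/3}$ of their expectations.

Now let $u$ be any unit vector and put $X=\langle u,\chi(C)\rangle$, so that $|X|\le\sqrt K$. The sample mean of $X$ is at most $\sqrt KL^{-1/3}$, and that of $X^2$ is at least $\lambda-KL^{-1/3}$. Since $|X|\ge X^2/\sqrt K$, the sample mean of $\max(-X,0)=(|X|-X)/2$ is at least $\lambda/(3\sqrt K)=2\theta\sqrt K$ for large $r$.

If a fraction $\eta$ of the sample has $X\le-\theta$, that mean is at most $\theta+\eta\sqrt K$. Hence $\eta\ge\theta$, and at least $\theta L/2$ such subcubes remain after discarding. □

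A batch *realizes* a vector $u$ if its marks can be changed so that the sum of $\Phi$ over its marked points changes by exactly $u$.

**Fact 4.5** With probability $1-o(1)$, for every middle point $y$, each of $\Phi(y)$ and $-\Phi(y)$ is realized by at least $\sqrt L$ batches.

*Proof:* Let $c$ be the denominator of $p$. Draw independent uniform points $y_0,\dots,y_s$ of level $|y|$ and a uniform subset $I\subseteq\{0,\dots,s\}$. The entries of $\chi(y_i)$ are multiples of $c^{-d}$ in $[-1,1]$. So the pair $\big(|I|,\sum_{i\in I}\chi(y_i)\big)$ has at most
$$(s+2)\big(2(s+1)c^d+1\big)^K=2^{o(r)K}\le2^s$$
possible values. There are $2^{s+1}$ subsets. Hence, with probability at least $1/2$, some $I'\ne I$ gives the same value as $I$. Both $I\setminus I'$ and $I'\setminus I$ are then nonempty.

By symmetry among the indices, with probability at least $1/(2s+2)$ there is such an $I'$ with $0\in I\setminus I'$. All the $y_i$ have the same measure. So in this event the batch $y_1,\dots,y_s$ with marks $I\setminus\{0\}$ realizes $\Phi(y_0)$, by switching to the marks $I'$. Using $0\in I'\setminus I$ gives the same bound for $-\Phi(y_0)$.

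The batch and its marks are independent of $y_0$, and permutations of the coordinates act transitively on the level. Both bounds therefore hold with the fixed point $y$ in place of $y_0$. Each vector is thus realized by at least $L/(2s+2)=Le^{-o(r)}$ batches in expectation. A Chernoff bound and a union bound over at most $2^{r+1}$ vectors finish the proof. □

Let $\Lambda$ be the additive group generated by the vectors $\Phi(x)$ of the middle points. Let $\omega=p^{r-w}q^w$, the largest measure of a middle point.

**Fact 4.6** (a) $\Phi(F)\in\Lambda$ for every admissible $F$.

(b) Every $u\in\Lambda$ is a sum of at most $e^{o(r)}(1+\|u\|/\omega)$ vectors $\pm\Phi(x)$ with $x$ middle.

*Proof:* Write $p=a/c$ and $q=b/c$, where $c=a+b$ and $\gcd(a,b)=1$. Raising the level of a point by one multiplies its measure by $a/b$. The entries of $\chi$ have degree at most $d$, so the alternating sum of $\chi$ over any $(d+1)$-dimensional subcube is zero. Taking a subcube whose bottom point is $x$, where $|x|\le r-d-1$, we obtain:

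(∗) $a^{d+1}\Phi(x)$ is an integer combination of vectors $\Phi(y)$ with $|x|<|y|\le|x|+d+1$.

Symmetrically, if $|x|\ge d+1$, then $b^{d+1}\Phi(x)$ is an integer combination of vectors from the $d+1$ levels below $x$.

(a) Let $A=\{x:|x|>r-w\}$. Iterating these relations gives $a^t\Phi(B)\in\Lambda$ and $b^t\Phi(A)\in\Lambda$ for some $t$. Also $\Phi(A)+\Phi(B)\in\Lambda$, because $\Phi(\{0,1\}^r)=0$. Hence $b^t\Phi(B)\in\Lambda$, and coprimality gives $\Phi(B)\in\Lambda$. An admissible set consists of $B$ and middle points, so (a) follows.

(b) We first represent multiples of the coordinate vectors $\mathbf e_S$. Fix a point $z$ of level $r-w-d$. Every point within distance $d$ of $z$ is middle. For $1\le|T|\le d$, let $\partial_T$ be the sum of $\pm\chi(y)$ over the points $y$ that agree with $z$ outside $T$. The sign is $+$ when $y$ has an even number of zeros in $T$. The $S'$-entry of $\partial_T$ is $\prod_{i\in S'\setminus T}(z_i-p)$ if $T\subseteq S'$, and is 0 otherwise. Comparing entries shows that
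$$\mathbf e_S=\sum_{T\supseteq S,\ |T|\le d}\Big(\prod_{i\in T\setminus S}(p-z_i)\Big)\partial_T .$$
The coefficients are multiples of $c^{-d}$ in $[-1,1]$. Moreover, $\mu(z)\chi(y)=(b/a)^{|y|-|z|}\Phi(y)$. Put $\rho=(abc)^d\mu(z)$, and note that $\rho\ge\omega$. It follows that each $\rho\,\mathbf e_S$ is a sum of $e^{o(r)}$ vectors $\pm\Phi(y)$ with $y$ middle.

Next we reduce $u$ modulo $\rho\mathbb Z^K$, one level at a time. Let $\Lambda_\ell$ be generated by $\rho\mathbb Z^K$ and the vectors $\Phi(x)$ with $\ell\le|x|\le r-w$. Then $\Lambda_w=\Lambda$ and $\Lambda_{r-w+1}=\rho\mathbb Z^K$.

Put $M=(abc)^{2d+1}$. For a middle point $x$ of level $\ell$ we have $M\Phi(x)\in\Lambda_{\ell+1}$. If $\ell<|z|$, this follows from (∗). If $\ell=|z|+i$ with $0\le i\le d$, then
$$M\Phi(x)=\rho\,(abc)^{d+1}(a/b)^i\chi(x)\in\rho\mathbb Z^K .$$

Since $\Lambda_\ell$ is a lattice of rank $K$, the group $\Lambda_\ell/\Lambda_{\ell+1}$ has at most $M^K$ elements. It is generated by the vectors of level $\ell$. At most $K\log_2M$ of them suffice, because adding a generator from outside the current subgroup at least doubles that subgroup. So every class is a sum of at most $MK\log_2M$ vectors of level $\ell$.

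Going through all middle levels gives $u=u'+u''$, where $u''\in\rho\mathbb Z^K$ and $u'$ is a sum of at most $rMK\log_2M=e^{o(r)}$ middle vectors. Then $\|u''\|\le\|u\|+e^{o(r)}\omega$. Finally, $u''$ is a sum of at most $\sqrt K\|u''\|/\omega$ vectors $\pm\rho\,\mathbf e_S$, each of which was represented above. □

*Proof of Lemma 4.1:* Fix a pool satisfying Facts 4.3, 4.4 and 4.5, and start with $F=F_0$. By Fact 4.3(a), adding or removing a pool member $C$ changes $\Phi(F)$ by exactly $\pm\Phi(C)$.

*Step 2.* Put $R_m=\Gamma Ke^{-Hm}/\theta$, and write $u$ for the current value of $\Phi(F)$. Treat the scales $m=m_0,\dots,r$ in turn. While $\|u\|>R_m$, add to $F$ an unused pool subcube $C$ of scale $m$ with $\langle u,\chi(C)\rangle\le-\theta\|u\|$. By (2), $K\mu(C)\le\theta R_m<\theta\|u\|$. Using (2) again,
$$\|u+\Phi(C)\|^2\le\|u\|^2-2\theta\mu(C)\|u\|+K\mu(C)^2\le\|u\|^2-\theta\mu(C)R_m\le\|u\|^2-Ke^{-2Hm}.$$

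When scale $m$ begins, $\|u\|\le2R_m$. For $m=m_0$ this follows from Fact 4.3(b), and for later scales from $R_{m-1}=e^HR_m\le2R_m$. So at most $4\Gamma^2K/\theta^2=e^{o(r)}$ subcubes are added at each scale. This is less than $\theta L/2$, so Fact 4.4 always supplies an unused one.

At the end, $\|\Phi(F)\|\le R_r=e^{-Hr+o(r)}$. Since $w\le qr$ and $p\ge q$, we have $e^{-Hr}\le\omega$.

*Step 3.* By Fact 4.6, $-\Phi(F)$ is a sum of $e^{o(r)}<\sqrt L$ vectors $\pm\Phi(y)$ with $y$ middle. By Fact 4.5 we can assign to each summand a different batch that realizes it. Change the marks in these batches, and add or remove their points in $F$ accordingly. The resulting set is admissible and satisfies $\Phi(F)=0$. Its complement is therefore $d$-immune, and Fact 4.2 gives the formula. □

*Proof of Theorems 3.3 and 3.1:* Let $d^*(r)$ be the largest order of immunity of a nonconstant $\mathrm{DNF}_j$ on $r$ variables with at most $2^r$ terms. If $d^*(r)/r\to0$ along some sequence, Lemma 4.1 with $d=d^*(r)+1$ gives a contradiction. This proves Theorem 3.3.

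For Theorem 3.1, take $r=\lfloor\log_2k\rfloor\le\sqrt n$. Lemma 2.1 bounds the cost below by $q^rn^{\gamma r/2}/6$. This is $n^{\Omega(\log k)}$ once $k$, and hence $n$, is large enough. □

For the rest of the paper $p=1/2$. Recall that a set of points is definable by Horn clauses exactly when it is closed under coordinatewise AND. Thus $f$ has a $\mathrm{DNF}_1$ exactly when the zero sets of its negative examples form a union-closed family. Consequently, $U(d)$ says that no nonconstant $\mathrm{DNF}_1$ is $d$-immune.

**Lemma 4.7** Assume $U(d)$ with $d\ge2$. There is $\kappa=2^{-2^{O(k)}}$ such that every nonconstant $k$-term $\mathrm{DNF}_1$ formula $f$ has a set $S$ with $1\le|S|\le d$ and
$$\Big|E_{v\sim D_f^+}\prod_{i\in S}(2v_i-1)\Big|\ge\kappa .$$

*Proof:* Delete contradictory terms and sort the others by increasing length. A positive example satisfies the first term with probability at least $1/k$.

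Suppose that this term has at least $2k$ literals. Regard $2k$ of them as $\pm1$-valued variables $Y_i$. Then $E(\sum Y_i)^2\ge(2k)^2/k=4k$, so two distinct ones satisfy $E\,Y_iY_{i'}\ge1/(2k)$.

Otherwise, let $V_i$ be the number of variables in the first $i$ terms, so that $V_1<2k$. Stop at the first $i$ for which there is no next term, or the next term has more than $V_i+k$ literals. Until then $V_{i+1}\le2V_i+k$, so the final value $V$ is at most $3k2^k$.

Let $f'$ be the disjunction of these first terms. It is nonconstant, because it is satisfiable and $f'\subseteq f$. By $U(d)$, the expectation $E_\mu[f'\prod_{i\in S}(2x_i-1)]$ is nonzero for some $S$ with $1\le|S|\le d$. It is a multiple of $2^{-V}$. The remaining terms have total measure at most $k2^{-V-k-1}\le2^{-V-1}$. So the same expectation for $f$ has absolute value at least $2^{-V-1}$, and dividing by $\mu(f=1)$ does not decrease it. □

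*Proof of Theorem 3.4:* (b) For every $d$ there is a fixed nonconstant $d$-immune $\mathrm{DNF}_1$. By Lemma 2.1, the cost is $\Omega(n^{d+1})$ for some fixed $k$. No exponent independent of $k$ is then possible.

(a) We grow a decision tree on relevant variables, as is usual for juntas [10]. The analysis uses the suppression of terms, as in [13].

Choose an integer $\ell=O(k+\log(1/\epsilon))$ with $2^k(3/4)^\ell<\epsilon/(2k)$, and put $\xi=2^{-\ell}\epsilon/(2k)$. The nodes of the tree are subcubes, and the root is the whole cube. At a node $C$, proceed as follows.

1. Estimate $D_f^+(C)$ to within $\xi/4$. Abandon $C$ if the estimate is below $\xi/2$.
2. Otherwise estimate, to within $\kappa/3$, all the expectations of Lemma 4.7 for the restriction $f|_C$. This restriction is again a $k$-term $\mathrm{DNF}_1$.
3. If the estimate for some $S$ exceeds $\kappa/2$ in absolute value, split $C$ on a variable of $S$. If none does, add $C$ to $g$ as a term.

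The expectation for $S$ is zero if $S$ contains a variable irrelevant to $f|_C$. So every split is on a relevant variable. If $C$ is added to $g$, then $f|_C$ is constant by Lemma 4.7, and the constant is 1 because $D_f^+(C)>0$. Hence $g\subseteq f$.

Nodes at the same depth are disjoint, and those not abandoned have $D_f^+(C)\ge\xi/4$. So the tree has $O(n/\xi)$ nodes. Each needs $O(n^d)$ queries of tolerance $\Omega(\kappa\xi)$. Answering them by sampling gives the stated running time.

It remains to bound the error. The terms $t$ with $D_f^+(t)<\epsilon/(2k)$ contribute at most $\epsilon/2$ in total. Let $t$ be any other term, draw $x$ uniformly from $t$, and follow $x$ down the tree. Each tested variable outside $t$ is a fresh fair coin. Being relevant, it occurs in a term that is not yet falsified, and it falsifies that term with probability $1/2$. Fewer than $k$ terms can be falsified. So the probability of testing $\ell$ or more variables outside $t$ is at most
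$$\Pr[\mathrm{Bin}(\ell,1/2)<k]\le2^k(3/4)^\ell<\epsilon/(2k).$$

If fewer are tested, every node $C$ on the path has $D_f^+(C)\ge2^{-\ell}D_f^+(t)\ge\xi$. None is abandoned, and so $g(x)=1$. Summing over the terms gives $D_f^+(g=0)<\epsilon$. □
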